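# SAMPLING NOISE TURNS DIVERSITY INTO ACCURACY: POLYNOMIAL-TIME GUARANTEES FOR SOFTMAX RLVR ON REASONING DAGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for reinforcement learning with verifiable rewards (RLVR) usually require a policy class that can fit the reward. We remove this requirement for softmax policies on reasoning directed acyclic graphs (DAGs), where many histories may share a node while a binary verifier reads the entire path. We study the minibatch gradient step on the trajectory-consistency loss with a batch-mean critic, and its GRPO-type variants. The step size $\eta$ is a small constant, and the initial logits are slightly perturbed at random. Our main inequality shows that any diversity that persists during training is converted into accuracy.

For one prompt and no KL anchor, the method solves every satisfiable verifier on every DAG. With high probability, its regret is $\eta^{-2}(1/p_{\rm ref}+\log T)$ times a polynomial in the number of edges, the batch size, the initial logit size and logarithmic terms, where $p_{\rm ref}$ is the base accuracy. For many prompts sharing nodes and a scalar critic, with at most a weak anchor, training becomes nearly perfect or nearly deterministic in polynomial time.

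Sampling noise is what makes this work. On a parity chain, exact gradient ascent needs exponential time, the exponent in $\eta^{-2}$ is optimal, and an anchor much stronger than $\eta$ can block learning.

## 1 INTRODUCTION

Value-based RLVR trains a language model by fitting its trajectory log-likelihood ratios to a terminal reward. Anonymous (2027) derive such an objective with two KL terms, interpret its solution as a flow on a reasoning DAG, and bound its regret. They want to explain why a terminal reward suffices to train a multi-step policy, and what happens to diversity along the way.

Their analysis leaves both questions open for a model of limited capacity. The regret bound pays the square root of the comparator's consistency loss at every iteration, and this loss is small only if the policy's log-ratios nearly compute the verifier. The diversity results describe a target distribution that the model may be unable to represent. The difficulty appears as soon as the DAG merges histories that the verifier distinguishes. The gradient can then be exponentially small at a policy that fails half the time, so arguments based on gradient domination give no polynomial bound.

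We show that stochastic training succeeds anyway, because the logits diffuse. The expected reward update preserves an explicit volume form, whatever the DAG and the verifier. It therefore cannot undo the spreading caused by sampling noise. On a plateau, this spreading drives the policy toward a deterministic one. Near a deterministic policy, a binary verifier on a single prompt always gives a large gradient of the log-odds of success.

Our positive results concern softmax policies with one logit per edge, a small constant step size, and a randomly perturbed initialization.

- We prove an exchange inequality: the gain in log-odds of success is bounded below by the diversity accumulated during training, up to explicit error terms (Theorem 4.1).
- For many prompts with shared nodes, a scalar critic and at most a weak anchor, we show that accuracy barely decreases over a polynomial training period. During that period, either accuracy approaches one or pass@$k$ collapses to pass@1 (Theorem 4.2).
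- For one prompt and no anchor, we prove global convergence and logarithmic regret on every DAG. The bound is polynomial in the number of edges, although there may be exponentially many paths. It needs no realizability, value-selection or iterate-coverage assumption (Theorem 5.2).
- On a parity chain, we show that the noiseless methods need exponential time, and that the critical anchor strength is $\eta$ up to polynomial factors (Theorems 4.2, 5.1 and 5.3).

The closest earlier result is due to Livnat et al. (2014), who showed that genetic drift helps a product distribution under weak selection to satisfy any satisfiable Boolean function. Appendix D discusses this and other related work.

## 2 PRELIMINARIES

**Definition 1** (Reasoning DAG with Merged Histories)**.** *A reasoning DAG has a finite set $\mathcal S$ of nodes and a finite set $\mathcal A(s)$ of at least two thoughts at each node. A fixed rule maps the prompt and the thoughts so far to the next node or to termination. No rollout visits a node twice. An edge is a pair $(s,a)$ with $a\in\mathcal A(s)$, and $d$ is the number of edges.*

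The prefix tree of Anonymous (2027) is the case in which no histories are merged. We identify a rollout $y$ with its set of edges. Prompts are drawn from $\rho$, and the verifier $R(x,y)\in\{0,1\}$ is an arbitrary deterministic function.

The policy sees only the current node:
$$\pi_\theta(a\mid s)=\frac{e^{\theta_{s,a}}}{Z_s},\qquad Z_s=\sum_{a}e^{\theta_{s,a}},\qquad \pi_\theta(y)=\prod_{(s,a)\in y}\pi_\theta(a\mid s).$$
We normalize the logits to lie in $\Theta=\{\theta\in\mathbb R^d:\sum_a\theta_{s,a}=0\text{ for all }s\}$. Gradients, divergences and volumes are taken in this Euclidean space. Write $\pi_s=\pi_\theta(\cdot\mid s)$. The score $g_y=\nabla\log\pi_\theta(y)$ has block $\mathbf e_a-\pi_s$ when $(s,a)\in y$, and is zero at unvisited nodes. Let $C$ be the block-diagonal matrix with blocks $C_s=\operatorname{diag}(\pi_s)-\pi_s\pi_s^\top$.

The accuracy and its log-odds are
$$p(\theta)=\mathbb E_{x\sim\rho,\,y\sim\pi_\theta}[R(x,y)],\qquad f(\theta)=\log\frac{p(\theta)}{1-p(\theta)}.$$
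The reference model has logits $\theta_{\rm ref}$ and accuracy $p_{\rm ref}\in(0,1)$. We write $p_t=p(\theta_t)$, and similarly for other functions.

**Example** (Parity Chain). There is one prompt, and $H\ge2$ nodes are visited in order. Each offers the thoughts $\pm1$, the verifier accepts when their product is $1$, and $\theta_{\rm ref}=0$. Half of all paths are correct. However, $R-\frac12$ is orthogonal under the reference policy to every sum of stepwise terms. On reference data, every policy in the class therefore has consistency loss at least $1/4$.

## 3 MAIN ALGORITHM

At iteration $t$, draw $n\ge2$ independent pairs $(x_k,y_k)$ using $\pi_{\theta_t}$. Write $R_k$ and $g_k$ for their rewards and scores, and $\ell_k=\log(\pi_\theta(y_k)/\pi_{\rm ref}(y_k))$. With a scalar critic $V$, the objective of Anonymous (2027) is
$$\hat{\mathcal L}(\theta,V)=\frac1n\sum_{k=1}^n\Big(V-R_k+\beta\ell_k+\zeta\log\frac{\pi_\theta(y_k)}{\pi_{\theta_t}(y_k)}\Big)^2,\qquad \beta\ge0,\ \zeta>0.\tag{3.1}$$
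We call the $\beta$ term the anchor. For one prompt, a scalar critic is fully general.

Minimize over $V$ at $\theta_t$, and take one gradient step of size $\eta/(2\beta+2\zeta)$ in $\theta$. This gives
$$\theta_{t+1}=\theta_t+\eta\,\xi-\frac{\eta\beta}{n}\sum_k(\ell_k-\bar\ell)g_k,\qquad \xi=\begin{cases}v_j(\bar g_+-\bar g_-),&0<j<n,\\0,&\text{otherwise.}\end{cases}\tag{3.2}$$
Here $j$ is the number of accepted rollouts, $\bar\ell$ is the batch mean, $\bar g_\pm$ are the mean scores of the accepted and rejected rollouts, and $v_j=j(n-j)/n^2$.

We allow any weights $v_j\in[1/(2n),1]$. For $\beta=0$, this includes the on-policy steps of RLOO (Ahmadian et al., 2024) and of GRPO without length normalization (Shao et al., 2024; Liu et al., 2025).

Call a batch *informative* if $0<j<n$. This has probability $m=1-p^n-(1-p)^n$, and
$$2p(1-p)\le m\le n(1-p).\tag{3.3}$$
Let $w=\mathbb E[v_j\mid\text{informative}]$. Our analysis starts from a conservation law.

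**Theorem 3.1** (Incompressibility)**.** *Let $\Omega=\prod_sZ_s^2$. For every DAG, prompt distribution and verifier,*
$$\operatorname{div}(\Omega\nabla p)=0.$$
*Moreover, $b:=\mathbb E[\xi\mid\text{informative}]=w\nabla f$, and $\operatorname{div}(\mu b)=0$ for the density $\mu=\Omega\,p(1-p)/w$.*

To use a statement about volume, we start from a set of positive volume.

**Assumption 1** (Perturbed Initialization)**.** *The initial point $\theta_0$ is uniform on the ball in $\Theta$ of radius $\sigma\in(0,1/(2d)]$ around $\theta_{\rm ref}$.*

Since $|\nabla f|\le2\sqrt d$, the perturbation changes $f$ by at most one. For a failure probability $\delta\in(0,1)$ and a step size $\eta\in(0,1)$, set
$$L=\|\theta_{\rm ref}\|_\infty+|f(\theta_{\rm ref})|+\log\frac1{\sigma\delta\eta}.$$
Our bounds are polynomial in $L$, so $\sigma$ may be exponentially small. A condition such as $\eta\le(dnL)^{-c}$ holds for all $\eta$ below an inverse polynomial in $d$, $n$ and the other terms of $L$.

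## 4 DIFFUSIVE REASONING FLOW

### 4.1 The Exchange Between Diversity and Accuracy

The verifier splits the policy's flow in two. Let $\nu_+$ and $\nu_-$ be the laws of a rollout conditioned on acceptance and on rejection.

**Definition 2** (Diversity)**.** *At each node, choose a most likely thought, breaking ties by a fixed rule. A rollout is greedy if it uses only these thoughts. The diversity of $\pi_\theta$ is*
$$D(\theta)=\nu_+(\text{not greedy})+\nu_-(\text{not greedy}).$$

Two properties are immediate. First, $k$ greedy rollouts on one prompt are identical, so
$$\text{pass@}k-\text{pass@}1\le kD.\tag{4.1}$$
Second, *for a single prompt, $D\ge1$ at every $\theta$*. Indeed, the greedy rollout is either accepted or rejected, so one of the two flows avoids it entirely.

Diffusion is measured on the clock
$$\langle X\rangle_t=\eta^2\sum_{i<t}m_iX(\theta_i),\qquad \tau_t=\langle1\rangle_t.$$

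**Theorem 4.1** (Exchange Inequality)**.** *There is a universal constant $c_1$ such that the following holds under Assumption 1, with $K_\star=(dn)^{c_1}$. Let $0<\kappa\le1/K_\star$ and $\eta\le\kappa^{26}$. Fix $T$, put $\Lambda=L+\log(1+T)$, and suppose $\beta\Lambda\le\eta$. With probability at least $1-\delta$, for all $t\le T$,*
$$f_t-f_0\ \ge\ \Big[\frac{\kappa}{K_\star}\langle D^2\rangle_t-L\Big]_+-K_\star\Big(\kappa^2(\tau_t+L)+\kappa^{-6}\eta\beta\Lambda t\Big).\tag{4.2}$$
*If $\beta=0$, one may take $T=\infty$ and omit the term containing $\beta$.*

The gain is of first order in the free parameter $\kappa$, while the loss without an anchor is of second order. Thus diversity can persist only while accuracy rises.

The proof compares two estimates. The logits grow only logarithmically, which limits the volume available to the training process. On the other hand, noise keeps spreading the process while $D$ is large and $\nabla f$ is small, and Theorem 3.1 prevents the drift from compressing it again. The process can therefore spend only a short time in that regime.

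### 4.2 Mode-Seeking with Shared Nodes

**Theorem 4.2** (Accuracy or Collapse)**.** *There is a universal constant $c_2$ with the following property. Under Assumption 1, let $0<\varepsilon\le\min\{p_{\rm ref},1/2\}$ and $P=(dnL/\varepsilon)^{c_2}$. Suppose $\eta\le1/P$ and $\beta\le\eta/P$. Then, for some deterministic $T\le P/\eta^2$, both of the following hold with probability at least $1-\delta$:*

1. *$p_t\ge p_0-\varepsilon$ for all $t\le T$.*
2. *Either $\max_{t\le T}p_t\ge1-\varepsilon$, or $\frac1T\sum_{t<T}D_t\le\varepsilon$.*

*For a single prompt, only the first alternative in part 2 is possible.*

By (4.1), the second alternative makes the average gap between pass@$k$ and pass@1 at most $k\varepsilon$. This gives one mechanism for the flattened pass@$k$ curves observed by Yue et al. (2025).

Both alternatives are needed. Suppose two equally likely prompts share a single binary node and require opposite answers. Every policy has accuracy $1/2$. Starting from the uniform reference, training lowers pass@$k$ from about $1-2^{-k}$ to a time average of at most $1/2+k\varepsilon$.

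## 5 REGRET GUARANTEE

We now consider one prompt. The best deterministic policy has accuracy one, so the regret is $\mathrm{Reg}_T=\sum_{t<T}(1-p_t)$. We first show what happens when the noise is removed or made too small.

**Theorem 5.1.** *Consider the parity chain with $H\ge20$ and $\beta=0$, under Assumption 1. Let $\varrho=(\tanh2)^{H-1}\le1/2$. Then $p_t\le(1+\varrho)/2$ in each of the following cases:*

1. *Exact gradient ascent $\theta_{i+1}=\theta_i+\eta_i\nabla p(\theta_i)$ with $\eta_i\ge0$, whenever $\sum_{i<t}\eta_i\le4/\varrho$.*
2. *Exact minimization of the population version of (3.1) at every iteration, whenever $t\le2\zeta/\varrho$.*
3. *The update (3.2), simultaneously for all $t\le\min\{\eta^{-2},\varrho^{-2}\}/24$, with probability at least $1/2$.*

With finite batches and an inverse-polynomial step size, every instance is solved in polynomial time.

**Theorem 5.2.** *There is a universal constant $c_3$ such that the following holds for one prompt, any DAG, and any verifier with $p_{\rm ref}\in(0,1)$. Run (3.2) with $\beta=0$ under Assumption 1.*

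1. *If $\eta\le(dnL)^{-c_3}$, then with probability at least $1-\delta$ we have $\inf_tp_t\ge e^{-2}p_{\rm ref}$, $p_t\to1$, and*
$$\mathrm{Reg}_T\le\frac{(dnL)^{c_3}}{\eta^2}\Big(\frac1{p_{\rm ref}}+\log T\Big)\qquad\text{for all }T\ge1.$$
2. *If $\eta\le(dn)^{-c_3}$, then almost surely $p_t\to1$ and $\limsup_T\mathrm{Reg}_T/\log T\le(dn)^{c_3}\eta^{-2}$.*

The only coverage parameter is the base accuracy. It must appear, because the policy does not move before its first accepted rollout. The exponent of $\eta$ is optimal by part 3 of Theorem 5.1.

Finally, we show that the restriction on the anchor in Theorem 4.2 has the right dependence on $\eta$.

**Theorem 5.3.** *On the parity chain with $H\ge20$, run (3.2) with $v_j=j(n-j)/n^2$ under Assumption 1. Suppose $\eta\le1/4$ and $\varrho\le\beta\le1/(4H)$. With probability at least $1-2HTe^{-\beta/(480\eta)}$, we have $p_t\le(1+\varrho)/2$ for all $t\le T$.*

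This is a failure for the regularized objective $p-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$ too. A correct deterministic policy has value $1-\beta H\log2>0.82$, while the iterates have value at most $3/4$. The anchor preserves diversity here by suppressing the diffusion that learning needs.

## 6 CONCLUSION

On reasoning DAGs, small stochastic gradient steps from perturbed logits convert persistent diversity into accuracy. For a single prompt without an anchor, this yields polynomial-time convergence and logarithmic regret for every satisfiable verifier. These are guarantees for the gradient method itself. An unrestricted algorithm could simply memorize one accepted rollout.

The polynomial exponents are large, and we have not optimized them. We do not cover neural parameterizations, unperturbed initialization, or prompt-dependent critics when prompts share nodes.

## A TECHNICAL PROOFS FOR SECTION 3

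***Proof of Theorem 3.1.*** Consider one node and omit its index. We have $\nabla\pi_a=\pi_a(\mathbf e_a-\pi)$, and hence
$$\Delta\pi_a=\pi_a\big(|\mathbf e_a-\pi|^2-\operatorname{tr}C\big)=2\pi_a(|\pi|^2-\pi_a).$$
Also, $\nabla\log Z^2\cdot\nabla\pi_a=2\pi_a(\pi_a-|\pi|^2)$. Adding the two gives $\operatorname{div}(Z^2\nabla\pi_a)=0$.

A rollout uses each node at most once, so the factors of $\pi_\theta(y)$ depend on distinct blocks. Therefore
$$\operatorname{div}\big(\Omega\nabla\pi_\theta(y)\big)=0.\tag{A.1}$$
The probability of seeing rollout $y$ with reward $r$ is $c_{y,r}\pi_\theta(y)$, where $c_{y,r}\ge0$ does not depend on $\theta$. Summing (A.1) with weights $c_{y,1}$ proves the first claim.

Given $j$, the accepted and rejected rollouts are independent samples from $\nu_+$ and $\nu_-$. Their mean scores are
$$\mathbb E_+g=\nabla\log p=(1-p)\nabla f,\qquad \mathbb E_-g=\nabla\log(1-p)=-p\nabla f.\tag{A.2}$$
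Thus $b=w\nabla f$ and $\mu b=\Omega\nabla p$. □

We also record a matrix identity, with divergence taken column by column. The Hessian of $\log\pi_\theta(y)$ has block $-C_s$ at visited nodes and is zero elsewhere. The product rule and (A.1) give
$$\operatorname{div}\big(\Omega\,\pi_\theta(y)g_yg_y^\top\big)=-\Omega\,C\nabla\pi_\theta(y).\tag{A.3}$$

## B TECHNICAL PROOFS FOR SECTION 4

**Conventions.** The letter $K$ denotes $(dn)^{c}$ for a universal constant $c$ that may change between occurrences. A term $O(X)$ has norm at most $KX$. We choose $c_1$ last, so we may use $K\kappa\le1/2$ for each of the finitely many $K$ below. Matrix norms are Frobenius norms.

Define
$$\Sigma=\mathbb E[\xi\xi^\top\mid\text{informative}],\quad G=\nabla^2f,\quad Q=\operatorname{tr}(\Sigma G^2),\quad \operatorname{div}_\mu X=\mu^{-1}\operatorname{div}(\mu X).$$
Conditioning on $j$ gives
$$\Sigma=\alpha_+\mathrm{Cov}_++\alpha_-\mathrm{Cov}_-+\alpha_0\nabla f\nabla f^\top.\tag{B.1}$$
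Here $\mathrm{Cov}_\pm$ is the covariance of $g$ under $\nu_\pm$. The coefficients $\alpha_+,\alpha_-,\alpha_0$ are the means of $v_j^2/j$, $v_j^2/(n-j)$ and $v_j^2$ on an informative batch. In particular, $\alpha_\pm\ge1/(4n^3)$.

Call a field on $\Theta$ *tame* if it and its derivatives of each fixed order are $O(1)$, uniformly in $\theta$. The fields $g_y$ and $C$ are tame. If positive functions $F_i$ have uniformly tame log-gradients, so does their sum, because $\partial^r(\sum F_i)/\sum F_i$ is an average of the ratios $\partial^rF_i/F_i$.

It follows that $p,1-p,m,w,\alpha_\pm,\mu$ and the probability $P_\theta(\omega)$ of any possible batch $\omega=((y_k,R_k))_{k\le n}$ have tame log-gradients. Likewise, $\nabla f$, $\xi$, $\mathrm{Cov}_\pm$ and $\Sigma$ are tame.

### B.1 Structure of the Noise

**Lemma B.1.** *At every $\theta$:*

*(a) $\operatorname{div}_\mu\Sigma=\Gamma\nabla f$ for a tame matrix field $\Gamma$.*

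*(b) $\|G\|^4\le K(Q+|\nabla f|^2)$.*

*(c) $D^2\le K(\operatorname{tr}(\Sigma C)+|\nabla f|)$.*

***Proof.*** (a) Put $B_\pm=\mathbb E_\pm gg^\top$. By (A.2) and (B.1),
$$\Sigma=\alpha_+B_++\alpha_-B_-+\alpha\nabla f\nabla f^\top$$
with $\alpha$ tame. Every term in the divergence of the last summand retains a factor $\nabla f$.

For the first summand, write $\mu\alpha_+B_+=\chi\,\Omega pB_+$ with $\chi=\alpha_+(1-p)/w$. The conditional law of $j$ is proportional to $\binom nje^{jf}$, so $\log\chi$ is a function of $f$ whose derivatives are $O(1)$. Summing (A.3) gives $\operatorname{div}(\Omega pB_+)=-\Omega C\nabla p$. Hence
$$\operatorname{div}_\mu(\alpha_+B_+)=\alpha_+\big[(\log\chi)'B_+-(1-p)C\big]\nabla f.$$
Exchanging acceptance and rejection handles the second summand.

(b) Let $\nu_\pm(s)$ and $\nu_\pm(s,a)$ be visitation probabilities. By (A.2),
$$\nu_\pm(s,a)-\nu_\pm(s)\pi_\theta(a\mid s)=(\mathbb E_\pm g)_{s,a}=O(|\nabla f|).\tag{B.2}$$
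The $s$-th diagonal block of $B_\pm$ is $\sum_a\nu_\pm(s,a)(\mathbf e_a-\pi_s)(\mathbf e_a-\pi_s)^\top$. Therefore
$$(\mathrm{Cov}_\pm)_{ss}=\nu_\pm(s)C_s+O(|\nabla f|).\tag{B.3}$$
Differentiating (A.2) gives
$$G=\mathrm{Cov}_+-\mathrm{Cov}_--\bigoplus_s\big(\nu_+(s)-\nu_-(s)\big)C_s.$$
By (B.3), the diagonal blocks of $G$ are $O(|\nabla f|)$. Taking the inner product of the last display with $G$ yields
$$\|G\|^2=\operatorname{tr}(G\,\mathrm{Cov}_+)-\operatorname{tr}(G\,\mathrm{Cov}_-)+O(|\nabla f|).$$
Cauchy–Schwarz and $\mathrm{Cov}_\pm\preceq4n^3\Sigma$ give
$$|\operatorname{tr}(G\,\mathrm{Cov}_\pm)|^2\le\operatorname{tr}(\mathrm{Cov}_\pm)\operatorname{tr}(\mathrm{Cov}_\pm G^2)\le KQ.$$
This proves (b).

(c) The greedy thought $a^*$ satisfies $1-\pi_\theta(a^*\mid s)\le1-|\pi_s|^2=\operatorname{tr}C_s$. A union bound and (B.2) give
$$D\le\sum_s\big(\nu_+(s)+\nu_-(s)\big)\operatorname{tr}C_s+K|\nabla f|.$$
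Squaring and applying Cauchy–Schwarz,
$$D^2\le K\sum_s\big(\nu_+(s)+\nu_-(s)\big)\|C_s\|^2+K|\nabla f|.$$
By (B.3) and (B.1), the sum is at most $K(\operatorname{tr}(\Sigma C)+|\nabla f|)$. □

### B.2 The Available Volume

Set $L_t=L+\log(1+t)$, $M=\kappa^{-6}$ and $\gamma=M\eta\beta\Lambda$, with $\gamma=0$ when $\beta=0$.

**Lemma B.2.** *Consider any update $\theta_{t+1}=\theta_t+\eta\sum_kA_kg_k$ whose coefficients may depend on the batch and satisfy $|A_k|\le2$. With probability at least $1-\delta/5$, for all $t$ and $y$,*
$$|\theta_t|\le K_1L_t,\qquad \Big|\log\frac{\pi_{\theta_t}(y)}{\pi_{\rm ref}(y)}\Big|\le K_1L_t,$$
*where $K_1$ is a fixed power of $dn$.*

***Proof.*** Let $X_t=\sum_{s,a}e^{-\theta_{t,s,a}}$. Each coordinate changes by at most $2n\eta\le1$. Its expected absolute change is at most $4n\eta\,\pi_{\theta_t}(a\mid s)$, since $\mathbb E|g_{s,a}|\le2\pi_{\theta_t}(a\mid s)$.

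Use $e^x\le1+2|x|$ for $|x|\le1$, together with $e^{-\theta_{s,a}}\pi_\theta(a\mid s)=1/Z_s\le1$. This gives
$$\mathbb EX_{t+1}\le\mathbb EX_t+8nd\eta\le\mathbb EX_t+1.$$
Markov's inequality and a union bound show that $X_t\le5(t+1)(t+2)(de^L+t)/\delta$ for all $t$, with the stated probability. The logits sum to zero, so $\|\theta_t\|_1\le2d\log X_t$. Finally, $\log\pi_\theta(y)$ is $\sqrt d$-Lipschitz in $\theta$. □

**Truncation.** If $\beta>0$, replace each $\ell_k$ in (3.2) by $\psi(\ell_k)$. Here $\psi$ is smooth, equals the identity on $[-K_1\Lambda,K_1\Lambda]$, is bounded by $2K_1\Lambda$, and has derivatives bounded by absolute constants.

Since $\beta\Lambda\le\eta$, Lemma B.2 applies to the truncated process. On its event, the two processes agree through time $T$. We therefore analyze the truncated process, whose update on batch $\omega$ is
$$\Psi_\omega(\theta)=\theta+\eta\,\xi_\omega(\theta)+\eta\beta\Lambda\,h_\omega(\theta)$$
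with $h_\omega$ tame. The last term is absent when $\beta=0$. The map $\Psi_\omega-\mathrm{id}$ has size and Lipschitz constant at most $1/2$, so $\Psi_\omega$ is a diffeomorphism of $\Theta$.

We measure spreading with the test field
$$u=\kappa\nabla\sum_s\log Z_s+M\,G\nabla f.$$
The field $u/M$ is tame, and
$$|u|\le K(\kappa+M|\nabla f|),\qquad \nabla u=\kappa C+MG^2+O(M|\nabla f|).\tag{B.4}$$
Put $\tilde\mu=\mu/m$, and define
$$N(z)=\frac1{\tilde\mu(z)}\sum_\omega\left.\frac{\tilde\mu(\theta)P_\theta(\omega)\,e^{u(z)\cdot(z-\theta)}}{\det\nabla\Psi_\omega(\theta)}\right|_{\theta=\Psi_\omega^{-1}(z)},$$
$$W_t=\sum_{i<t}\Big[u(\theta_{i+1})\cdot(\theta_{i+1}-\theta_i)-\log N(\theta_{i+1})\Big].$$

**Lemma B.3.** *Outside an event of probability $\delta/5$, the event of Lemma B.2 implies $W_t\le KL_t$ for all $t$.*

***Proof.*** Let $F\ge0$, and let $\mathbb E_\theta$ refer to the process started at $\theta$. The substitution $z=\Psi_\omega(\theta)$ and the definition of $N$ give
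$$\int\tilde\mu(\theta)\,\mathbb E_\theta\big[e^{W_1}F(\theta_1)\big]\,d\theta=\int\tilde\mu F.$$
By the Markov property and induction, this also holds with $W_t,\theta_t$ in place of $W_1,\theta_1$.

Let $q_0$ be the density of $\theta_0$. For $t\ge1$, let $q_t$ be the uniform density on the ball of radius $1+t$ around $\theta_{\rm ref}$, which contains $\theta_t$. Taking $F=q_t/\tilde\mu$ gives
$$\mathbb E\left[e^{W_t}\frac{\tilde\mu(\theta_0)}{\tilde\mu(\theta_t)}\frac{q_t(\theta_t)}{q_0(\theta_0)}\right]\le1.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/5$, for all $t$,
$$W_t\le\log\frac{\tilde\mu(\theta_t)}{\tilde\mu(\theta_0)}+d\log\frac{1+t}{\sigma}+\log\frac{5(t+1)(t+2)}{\delta}.$$
The first term is at most $K|\theta_t-\theta_0|$. Now apply Lemma B.2. □

### B.3 The Spreading Caused by Noise

We use a standard concentration bound. Write $\mathbb E_i$ for expectation given the history before batch $i$. Suppose $Y_i$ is determined by that history and batch $i$, and $|Y_i|\le1$. Then, with probability at least $1-\delta/5$,
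$$\sum_{i<t}(Y_i-\mathbb E_iY_i)\le\sum_{i<t}\mathbb E_iY_i^2+\log(5/\delta)\qquad\text{for all }t.\tag{B.5}$$
This follows from $e^y\le1+y+y^2$ on $[-1,1]$ and the maximal inequality for nonnegative supermartingales.

Let $I_t=\eta^{-1}\langle w|\nabla f|^2\rangle_t$ be the accumulated first-order gain in $f$.

**Lemma B.4.** *With probability at least $1-3\delta/5$, the event of Lemma B.2 holds and, for all $t$,*
$$\big\langle\kappa\operatorname{tr}(\Sigma C)+\kappa^{-6}Q\big\rangle_t\le K\big(\kappa^2\tau_t+I_t+L_t+\gamma t\big).\tag{B.6}$$

***Proof.*** We bound $W_t$ from below in three steps.

*Step 1: expansion of $N$.* First omit the anchor. Uninformative batches then contribute exactly $1-m(z)$ to $N(z)$. For an informative batch $\omega$, fix $z$ and the vector $u(z)$, and set
$$\varphi(\theta)=\mu(\theta)\frac{P_\theta(\omega)}{m(\theta)}e^{u(z)\cdot(z-\theta)}.$$
Let $\varphi_s$ be the push-forward density of $\varphi$ under $\theta\mapsto\theta+s\xi_\omega(\theta)$. This batch contributes $m(z)\varphi_\eta(z)/\mu(z)$ to $N(z)$.

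For smooth compactly supported $F$, we have $\int F\varphi_s=\int F(\theta+s\xi_\omega)\varphi$. Differentiating and integrating by parts gives
$$\partial_s\varphi_s\big|_{s=0}=-\operatorname{div}(\varphi\xi_\omega),\qquad \partial_s^2\varphi_s\big|_{s=0}=\operatorname{div}\operatorname{div}(\varphi\xi_\omega\xi_\omega^\top).$$
For $0\le s\le\eta$, the first three $s$-derivatives of $\log\varphi_s(z)$ are $O(M)$, by tameness and implicit differentiation of the inverse map. Since $K\eta M\le1$, the second-order Taylor remainder is $O(\eta^3M^3)\varphi(z)$.

Restoring the anchor changes the logarithm of each summand of $N$ by $O(\gamma)$, by the same differentiation in the coefficient of $h_\omega$. Sum over $\omega$ and use $\operatorname{div}_\mu b=0$. We obtain
$$N=1+m\Big[\eta\,u\cdot b+\frac{\eta^2}2\big(\operatorname{div}_\mu\operatorname{div}_\mu\Sigma-2u\cdot\operatorname{div}_\mu\Sigma+u^\top\Sigma u\big)+O(\eta^3M^3)\Big]+O(\gamma).\tag{B.7}$$
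In particular, $|N-1|\le1$.

*Step 2: cancellation of the drift.* Write $\xi_i$ for the value of $\xi$ at iteration $i$. Then
$$u(\theta_{i+1})\cdot(\theta_{i+1}-\theta_i)=Y_i+O(\gamma),\qquad Y_i=\eta\,u(\theta_i+\eta\xi_i)\cdot\xi_i.$$
The variable $Y_i$ vanishes on uninformative batches and satisfies $|Y_i|\le1$. With all fields evaluated at $\theta_i$,
$$\mathbb E_iY_i=m\big[\eta\,u\cdot b+\eta^2\operatorname{tr}(\Sigma\nabla u)+O(\eta^3M)\big],\qquad \mathbb E_iY_i^2\le Km\eta^2(\kappa^2+M^2|\nabla f|^2).$$
Also, $-\log N\ge1-N$, and shifting the index gives
$$-\sum_{i<t}\log N(\theta_{i+1})\ge\sum_{i<t}(1-N(\theta_i))-2.$$
Apply (B.5) to $-Y_i$ and substitute (B.7). The terms $m\eta\,u\cdot b$ cancel. Since $\eta M^3\le\kappa^2$,
$$W_t\ge\big\langle\mathcal E-K\kappa^2-KM^2|\nabla f|^2\big\rangle_t-K(L+\gamma t),\tag{B.8}$$
where
$$\mathcal E=\operatorname{tr}(\Sigma\nabla u)-\tfrac12u^\top\Sigma u+u\cdot\operatorname{div}_\mu\Sigma-\tfrac12\operatorname{div}_\mu\operatorname{div}_\mu\Sigma.$$

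*Step 3: a lower bound on $\mathcal E$.* Lemma B.1(a) gives $|\operatorname{div}_\mu\Sigma|\le K|\nabla f|$ and $|\operatorname{div}_\mu\operatorname{div}_\mu\Sigma|\le K(|\nabla f|+\|G\|)$. Together with (B.4), this yields
$$\mathcal E\ge\kappa\operatorname{tr}(\Sigma C)+MQ-K\kappa^2-KM^2|\nabla f|-K\|G\|.$$
Apply $x\le a+x^4/a^3$ to $x=\|G\|$, with $a$ equal to $\kappa^2$ times a sufficiently large power of $dn$. By Lemma B.1(b), the term $K\|G\|$ is at most $K\kappa^2+\frac M2(Q+|\nabla f|^2)$. Moreover, $M^2|\nabla f|\le\kappa^2+\kappa^{-26}|\nabla f|^2$. Hence
$$\mathcal E\ge\kappa\operatorname{tr}(\Sigma C)+\tfrac12MQ-K\kappa^2-K\kappa^{-26}|\nabla f|^2.$$
Finally, $\kappa^{-26}\langle|\nabla f|^2\rangle_t\le2nI_t$, because $\eta\le\kappa^{26}$ and $w\ge1/(2n)$. Substitute into (B.8) and apply Lemma B.3. □

### B.4 From Spreading to Accuracy

***Proof of Theorem 4.1.*** Let $F_i=f(\theta_i+\eta\xi_i)-f(\theta_i)$, so that $f_{i+1}-f_i=F_i+O(\gamma)$. Taylor's theorem gives
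$$\mathbb E_iF_i=m\big[\eta w|\nabla f|^2+\tfrac12\eta^2\operatorname{tr}(\Sigma G)+O(\eta^3)\big],\qquad \mathbb E_iF_i^2\le Km\eta^2(|\nabla f|^2+\eta^2).$$
Apply (B.5) to $\pm\kappa^{-4}F_i$, which are bounded by one. With probability at least $1-2\delta/5$, for all $t$,
$$\Big|\sum_{i<t}(F_i-\mathbb E_iF_i)\Big|\le K\kappa^{-4}(\eta I_t+\eta^2\tau_t)+K\kappa^4L.$$
Work on this event and that of Lemma B.4, which together have probability at least $1-\delta$.

By Cauchy–Schwarz, $|\operatorname{tr}(\Sigma G)|\le K\sqrt Q\le K(\kappa^2+\kappa^{-2}Q)$. Bounding $\langle Q\rangle_t$ by (B.6), we obtain
$$|f_t-f_0-I_t|\le K\big(\kappa^2\tau_t+\kappa^4I_t+\kappa^4L_t+\gamma t\big).\tag{B.9}$$

Next we replace $L_t$ by $L$. Let $f^*_t=\max_{i\le t}|f_i|$. Both $I_t$ and the right side of (B.9) are nondecreasing, and $|f_0|\le L$. Hence
$$f_t^*\le L+K(I_t+\kappa^2\tau_t+\kappa^4L_t+\gamma t).$$
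By (3.3), $\tau_t\ge\frac12\eta^2te^{-f_t^*}$. It follows that
$$1+t\le\frac{2e^{f_t^*}}{\eta^2\kappa^2}(1+\kappa^2\tau_t),\qquad\text{and so}\qquad L_t\le KL+f_t^*+\kappa^2\tau_t.$$
Combining these bounds and absorbing $K\kappa^4L_t$ gives $L_t\le K(L+I_t+\kappa^2\tau_t+\gamma t)$. Thus (B.6) and (B.9) hold with $L$ in place of $L_t$.

Inequality (B.9) now implies
$$f_t-f_0\ge\tfrac12I_t-K\big(\kappa^2(\tau_t+L)+\gamma t\big).\tag{B.10}$$
Lemma B.1(c), the bound $\kappa|\nabla f|\le\kappa^2+|\nabla f|^2$, and (B.6) imply
$$\kappa\langle D^2\rangle_t\le K(\kappa^2\tau_t+I_t+L+\gamma t).$$
Since $I_t\ge0$, this gives
$$\tfrac12I_t\ge\big[\kappa\langle D^2\rangle_t/K-L\big]_+-\kappa^2\tau_t-\gamma t.$$
Substituting into (B.10) and choosing $c_1$ large proves (4.2). □

***Proof of Theorem 4.2.*** Take
$$\kappa=\frac{\varepsilon^4}{120K_\star^2L},\qquad T=\Big\lceil\frac{20K_\star L}{\kappa\varepsilon^3\eta^2}\Big\rceil.$$
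For large $c_2$, we have $\eta\le\kappa^{26}$, $T\le P/\eta^2\le\eta^{-3}$, $\Lambda\le5L$ and $\beta\Lambda\le\kappa^8\eta$. Theorem 4.1 applies, and its error term is at most $3K_\star\kappa^2\eta^2T\le\varepsilon$.

Hence $f_t\ge f_0-\varepsilon$ for $t\le T$, which proves part 1. Since $\log p$ is an increasing $1$-Lipschitz function of $f$, we also have $p_t\ge e^{-3/2}p_{\rm ref}\ge\varepsilon/5$.

Suppose both alternatives in part 2 fail. Then $m_t\ge\min\{p_t,1-p_t\}\ge\varepsilon/5$, and Cauchy–Schwarz gives $\langle D^2\rangle_T\ge\eta^2T\varepsilon^3/5$. By (4.2),
$$f_T\ge f_0+3L-\varepsilon\ge L\ge\log(1/\varepsilon).$$
Thus $p_T>1-\varepsilon$, a contradiction. For one prompt, $D\ge1$ excludes the second alternative. □

## C TECHNICAL PROOFS FOR SECTION 5

On the parity chain, write $\theta_s=(z_s,-z_s)$. The thought $a_s$ has mean $\tanh z_s$, and the first coordinate of its score is $(a_s-\tanh z_s)/2$. Put $U_s=\prod_{i\ne s}\tanh z_i$. Then
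$$p=\tfrac12\Big(1+\prod_s\tanh z_s\Big),\qquad \operatorname{Cov}(R,a_s)=\tfrac12U_s\operatorname{sech}^2z_s.\tag{C.1}$$
Initially $\sum_sz_s^2<1$. While every $|z_s|\le2$, we have $|U_s|\le\varrho$ and $p\le(1+\varrho)/2$.

***Proof of Theorem 5.1.*** *Part 1.* By (C.1), step $i$ moves each $z_s$ by at most $\eta_i\varrho/4$ while all coordinates lie in $[-2,2]$. By induction, they remain there.

*Part 2.* The log-ratio of two policies is $\sum_s(z'_s-z_s)a_s$ plus a constant, which the critic absorbs. The $a_s$ are independent, so least squares gives
$$z_s'-z_s=\frac{\operatorname{Cov}(R,a_s)}{\zeta\operatorname{Var}(a_s)}=\frac{U_s}{2\zeta}.$$
The same induction applies.

*Part 3.* Let $X=\sum_sz_s^2$, and stop when $X>H/2$. Before stopping, at least $H/2$ coordinates satisfy $|z_s|\le1$. Hence $|U_s|\le(\tanh1)^{H/2-1}\le\varrho$ for every $s$, and $|p-\frac12|\le\varrho/2\le1/4$.

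Each $z_s$ moves by at most $\eta$. Its mean increment is a coordinate of $\eta mw\nabla f$, so it is at most $4\eta\varrho/3$ in absolute value. Since $\sum_s|z_s|\le H/\sqrt2$, the mean increment of $X$ is at most
$$H(2\eta\varrho+\eta^2)\le H(2\eta^2+\varrho^2).$$
At the stated horizon, the stopped process has expectation at most $1+H/8\le H/4$. By Markov's inequality, it has stopped with probability at most $1/2$. □

***Proof of Theorem 5.2.*** For one prompt, $\langle D^2\rangle_t\ge\tau_t$. If $2K_\star^2\kappa\le1$, use $[x]_+\ge2K_\star^2\kappa\,x$ in (4.2). With probability at least $1-\delta$, for all $t$,
$$f_t\ge f_0+rS_t-3K_\star^2\kappa L,\qquad r=\kappa^2\eta^2,\qquad S_t=\sum_{i<t}m_i.\tag{C.2}$$

*Part 1.* Choose $\kappa=1/(3K_\star^2L)$, so that $\eta\le\kappa^{26}$ for large $c_3$. Then $f_t\ge f(\theta_{\rm ref})-2+rS_t$. Consequently,
$$p_t\ge e^{-2}p_{\rm ref},\qquad e^{-f_t}\le Ae^{-rS_t},\qquad A=e^2/p_{\rm ref}.$$
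If $S_t\to\infty$, then $p_t\to1$. Otherwise $m_t\to0$, and (3.3) with the lower bound on $p_t$ again gives $p_t\to1$.

By (3.3), $m_t\le nAe^{-rS_t}$. Thus
$$e^{rS_{t+1}}-e^{rS_t}\le2rm_te^{rS_t}\le2rnA,$$
and $S_T\le r^{-1}\log(1+2rnAT)$. Comparison with an integral gives $\sum_tm_te^{-rS_t}\le e^r/r\le2/r$. Since $1-p_t\le m_t/p_t=m_t(1+e^{-f_t})$, we conclude that
$$\mathrm{Reg}_T\le\frac{\log(1+2rnAT)+2A}{r}.\tag{C.3}$$
Substituting the values of $r$ and $A$ proves the bound.

*Part 2.* Choose $\kappa=1/(2K_\star^2)$. The condition $\eta\le\kappa^{26}$ no longer involves $\delta$, so we may let $\delta\downarrow0$ in (C.2). Almost surely there is a finite random $A$ with $e^{-f_t}\le Ae^{-rS_t}$ for all $t$. The argument above gives $p_t\to1$ and (C.3). Therefore $\limsup_T\mathrm{Reg}_T/\log T\le1/r$. □

***Proof of Theorem 5.3.*** Stop when some $|z_s|>2$. Before stopping, $R-\beta\ell$ ranges over an interval of length at most $1+4H\beta\le2$. Each $z_s$ therefore moves by at most $2\eta$. By (C.1), its mean increment is
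$$\eta\Big(1-\frac1n\Big)\operatorname{sech}^2(z_s)\Big(\frac{U_s}4-\frac{\beta z_s}2\Big).$$
For $z_s\in[1,2]$, this is at most $-\eta\beta/120$, since $|U_s|\le\varrho\le\beta$ and $\operatorname{sech}^2(2)>1/15$.

By Hoeffding's lemma, $e^{\lambda z_s}$ is a supermartingale during each excursion in $[1,2]$, where $\lambda=\beta/(240\eta)$. An excursion starts at a height of at most $1+2\eta\le3/2$. It therefore exits above $2$ with probability at most $e^{-\lambda/2}$. A union bound over the $H$ coordinates, both signs and at most $T$ starting times completes the proof. □

## D ADDITIONAL WORKS

### D.1 Convergence of RLVR and Policy Gradient

The objective (3.1) and the reasoning-flow viewpoint are taken from Anonymous (2027), and the loss descends from Trust-PCL (Nachum et al., 2017). Standard global guarantees for policy gradient use a fully observed state or control an approximation error (Agarwal et al., 2021). For bandits with one logit per action, constant-step convergence and regret are studied by Mei et al. (2024; 2025) and Lattimore (2026).

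Huang et al. (2026) show that exact gradients can lose coverage when rewards are not binary. They obtain coverage-preserving methods for softmax-linear policies by approximately solving a sequence of regularized problems. Barzilai et al. (2026) relate the learnability of compositional tasks to the advantage of individual steps. Theorem 5.2 needs no such advantage, and on the parity chain every step has zero advantage under the reference policy. We know of no earlier polynomial bound for a policy-gradient method that covers every verifier on every DAG.

### D.2 Noise and Loss of Diversity

The idea that sampling noise removes spurious fixed points of a Boolean objective is due to Livnat et al. (2014). They treat product distributions on binary variables, with weak selection and a separate resampling step that preserves expected fitness. In (3.2), the noise depends on the reward and acts on logits, so it can lower expected accuracy. Lemmas B.1 and B.4 control this effect. Their conjecture on lethal selection concerns a different process, and we do not address it.

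Cauvin et al. (2025) show that nondegenerate noise drives continuous-time regularized learning toward pure strategies, with an exponential bound on the hitting time. Our noise may be degenerate, and our bound is polynomial. Sinha et al. (2026) study mode collapse caused by the expected gradient, whereas the collapse in Theorem 4.2 occurs even when that gradient is identically zero. Abbe and Sandon (2020) separate stochastic from population gradient descent in supervised learning, using specially constructed networks.

### D.3 Volume Arguments

Volume preservation is known for replicator and follow-the-regularized-leader dynamics (Flokas et al., 2020). Theorem 3.1 gives a counterpart for Euclidean softmax gradients. The principle that an incompressible drift cannot slow a diffusion's escape is classical (see Berestycki et al., 2005). The exponential identity in Lemma B.3 is modeled on fluctuation relations (Jarzynski, 1997). What makes these ideas usable here is Lemma B.1, which shows that the reward-dependent noise is compatible with the same volume form, up to terms controlled by the gradient and Hessian of the log-odds.
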